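\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title[Exact thresholds in logit network games]{Exact Worst-Case Thresholds for Uniqueness and Decaying Dependence in Multinomial Logit Network Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper considers the multinomial logit game of Xu (2018), in which each player responds to the average choice of her friends through a common interaction matrix. We determine the matrices for which the equilibrium is unique, and those for which network decaying dependence (NDD) holds, on all networks and for all covariates. Both properties are equivalent to $\rho\le1$, where $\rho$ is one quarter of the largest geometric cycle mean of the absolute double differences of the matrix. We compute the smallest valid NDD bound at every distance $h$. It is of order $\rho^h$ if $\rho<1$ and of order $h^{-1/2}$ if $\rho=1$. When all friendships are mutual, this bound is unchanged, but uniqueness is characterized by a second explicit cycle mean and can hold without NDD. Finally, let $0<\rho<1$. Under boundedness and rank conditions, Xu's approximated maximum likelihood estimator with radius $[h_0\ln n]$ is $\sqrt n$--normal if $h_0>1/(2\ln(1/\rho))$. For every smaller $h_0>0$ we construct designs on which it is not $\sqrt n$--consistent.

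\medskip
\noindent\textbf{Keywords:} Social interactions, multinomial logit, unique equilibrium, network decaying dependence, maximum cycle mean

\noindent\textbf{JEL}: C35, C62 and C72
\end{abstract}

\maketitle

\section{Introduction}

Inference from a single social network usually starts from a bound on the strength of interactions. \citet{xu} shows how much such a bound delivers in a game of incomplete information with $K+1$ actions. Let $\alpha_{k\ell}$ be the effect, on the payoff of action $k$, of the share of friends who choose $\ell$. If
\begin{equation}\label{lambda}
\lambda\equiv\frac K{K+1}\max_{k,m,\ell}|\alpha_{k\ell}-\alpha_{m\ell}|<1,
\end{equation}
then the equilibrium is unique on every network and for all covariates. Moreover, changes at distance greater than $h$ move a player's choice probabilities by at most $2\lambda^{h+1}$. This property, called network decaying dependence (NDD), justifies an approximated maximum likelihood estimator (AMLE) that solves only subnetwork games of radius $h$. In this paper, we find for every matrix $\alpha$ how far these results can be improved.

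The answers are stated in terms of pairs of actions. Suppose a player's friends shift probability from one action to another, and she in turn shifts probability between two possibly different actions. The largest marginal response is one quarter of a double difference of $\alpha$. Let $\rho$ be the largest geometric mean of these responses around a cycle of pairs. We show that the equilibrium is unique on all networks and for all covariates if and only if $\rho\le1$. We also give a formula for the best NDD bound at each distance. Within absolute constants, which do not depend on the number of actions, it equals $(1+\rho^{-2}+\cdots+\rho^{-2h-2})^{-1/2}$. Worst-case dependence therefore decays geometrically below the threshold, decays polynomially at it, and persists above it.

One might hope for better results when friendships are reciprocated. For NDD there is no gain, because trees of mutual friends approach the same bound. For uniqueness there is a gain, and we obtain a second necessary and sufficient condition, again in closed form. The two properties that \eqref{lambda} delivers together thus come apart. There are games that have a unique equilibrium on every mutual network, and in which payoff changes arbitrarily far away move a player's choice probabilities by a fixed amount.

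For estimation, \citet{xu} lets the radius grow like a power of the network size $n$. When $0<\rho<1$, we show that the critical radius for the AMLE is $\ln n/(2\ln(1/\rho))$, in the worst case over designs that satisfy boundedness and rank conditions. The positive half of this statement is a standard likelihood argument once the decay rate is known. The negative half uses our extremal networks.

In the binary logit model, the threshold of four for the peer coefficient is well known \citep[see e.g.][]{bd01,lll}. For several actions, \citet{bd02} study conformity in a large group, and \citet{melo} derives sufficient conditions for uniqueness from monotonicity. The closest recent work is by \citet{wang}, who uses the sharp Lipschitz constant of the logit map \citep[see][]{nair} to obtain a spectral norm condition. Its constant cannot be raised, as a two-action example shows. For a given $\alpha$, however, that condition can miss the true threshold by a factor of order $K$ (Section \ref{examples}). \citet{voj} proves uniqueness at every interaction strength for a common zero-sum interaction on reversible networks, and our second criterion contains this conclusion for mutual friendships. To our knowledge, no earlier condition for the multinomial model is necessary and sufficient matrix by matrix, and the optimal NDD bound was not known. In spirit, our results resemble those of \citet{aal}, who give a spectral condition for spatial models that cannot be weakened without restricting the geography.

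Several of our tools come from other fields. Reduction to two-point distributions, and the hyperbolic tangent of a double difference, are familiar from Birkhoff's contraction theorem \citep{birkhoff,en} and from belief propagation \citep{mk}. \citet{op} use a similar extreme point argument for data processing inequalities. We use the reduction to track the direction of a response as well as its size. That products of rank-one matrices grow at the rate of a maximum cycle mean was shown by \citet{ap}. For mutual networks we adapt the weighted monotonicity argument of \citet{rosen}, with weights on pairs of actions. All our lower bounds come from one construction, which turns an inequality on pairs of actions into two exact equilibria with finite payoffs.

Section 2 sets up the game and states the results on uniqueness and NDD. Section 3 treats the AMLE, and Section 4 concludes. All proofs are in the Appendix.

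\section{The Model}

We use the specification that \citet{xu} takes to the data. There are players $i\in N=\{1,\dots,n\}$ and actions $k\in A=\{0,\dots,K\}$, with $K\ge1$. Player $i$ names a set $F_i\subseteq N\setminus\{i\}$ of $Q_i$ friends. The network is \emph{mutual} if $j\in F_i$ implies $i\in F_j$. Let $w_{ij}=1/Q_i$ for $j\in F_i$ and $w_{ij}=0$ otherwise. For any profile of vectors $(v_j)$, write $\bar v_i=\sum_jw_{ij}v_j$. When the others choose $(Y_j)$, action $k$ gives player $i$ the payoff
\[
b_{ik}+\sum_jw_{ij}\,\alpha_{kY_j}+\epsilon_{ik}.
\]
The vector $b_i\in\R^A$ is the contribution of her covariates, and we call it her baseline payoff. The \emph{state} $(F_i,b_i)_{i\in N}$ is public, while $\epsilon_i$ is private. The following assumption is maintained throughout.

\begin{assumption}
The shocks $\epsilon_{ik}$ are independent standard type I extreme value variables.
\end{assumption}

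\subsection{Bayesian Nash equilibrium (BNE)}
Let $\Lambda_k(u)=\exp(u_k)/\sum_\ell\exp(u_\ell)$. A BNE is described by choice probabilities that solve
\begin{equation}\label{bne}
\sigma_i=\Lambda(b_i+\alpha\bar\sigma_i),\qquad i\in N.
\end{equation}
Brouwer's theorem gives at least one solution.

Let $E$ be the set of ordered pairs of distinct actions. For $e=(k,m)$, let $d_e=\iota_k-\iota_m$, where $\iota_k$ is the $k$th unit vector of $\R^A$. For $e=(k,m)$ and $f=(\ell,\ell')$, define
\[
B_{ef}=\frac{d_e'\alpha d_f}4=\frac{\alpha_{k\ell}-\alpha_{m\ell}-\alpha_{k\ell'}+\alpha_{m\ell'}}4 .
\]
The next lemma explains the role of pairs. Every response of a logit player is a mixture of responses of players who hesitate between two actions only.

\begin{lemma}\label{two}
For all $u,\Delta\in\R^A$,
\[
\Lambda(u+\Delta)-\Lambda(u)\in\conv\Big(\{0\}\cup\big\{\tanh(d_e'\Delta/4)\,d_e:e\in E\big\}\Big).
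\]
\end{lemma}

\subsection{Unique equilibrium}
For a nonnegative matrix $D$ indexed by $E$, the maximum cycle mean is
\[
\mu(D)=\max\big\{(D_{e_1e_2}D_{e_2e_3}\cdots D_{e_re_1})^{1/r}:\ r\ge1,\ e_1,\dots,e_r\text{ distinct}\big\}.
\]
A closed walk splits into cycles, so the product along any closed walk of length $r$ is at most $\mu(D)^r$. Write $x_+=\max(x,0)$, and let $|B|$ be the matrix with entries $|B_{ef}|$.

\begin{definition}
The interaction indices of $\alpha$ are $\rho=\mu(|B|)$ and $\tilde\rho=\mu(\tilde B)$, where
\[
\tilde B_{ef}=\frac{|B_{ef}|}{1+\sqrt{(1-B_{ef}B_{fe})_+}} .
\]
\end{definition}
\noindent
Both indices are continuous in $\alpha$, and $\tilde\rho\le\rho$. After taking logarithms, the algorithm of \citet{karp} computes them in $O(K^6)$ operations.

\begin{theorem}\label{unique}
Fix any interaction matrix $\alpha$.
\begin{enumerate}
\item[(i)] The BNE is unique for every network and all baseline payoffs if and only if $\rho\le1$. If $\rho>1$, multiplicity occurs on a directed circle.
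\item[(ii)] The BNE is unique for every mutual network and all baseline payoffs if and only if $\tilde\rho\le1$.
\end{enumerate}
\end{theorem}

If $\alpha$ is symmetric, both conditions reduce to $\max_{e,f}|B_{ef}|\le1$. If $\alpha$ is antisymmetric, every entry of $\tilde B$ is less than one, so the second condition always holds. In general, a large response is harmless if it cannot be passed on around a cycle. The next lemma limits how large it can be.

\begin{lemma}\label{walk}
Let $\kappa=2+\sqrt5$. For all $r\ge1$ and $e_0,\dots,e_r\in E$, we have $|B_{e_0e_1}\cdots B_{e_{r-1}e_r}|\le\kappa\rho^r$.
\end{lemma}

We can now compare $\rho$ with \eqref{lambda}. Always $\rho\le\max|B_{ef}|\le\frac{K+1}{2K}\lambda$, so $\lambda\le2K/(K+1)$ suffices for uniqueness. Conversely, impose Xu's normalization $\alpha_{k0}=0$. Then $\alpha_{k\ell}-\alpha_{m\ell}=4B_{(k,m)(\ell,0)}$ for $k\ne m$ and $\ell\ne0$, and Lemma \ref{walk} gives $\lambda\le4\kappa\rho$. Hence no normalized matrix with $\lambda\ge17$ guarantees uniqueness on all networks, whatever the number of actions.

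\subsection{Network decaying dependence (NDD)}
Let $N_{(i,h)}$ be the set of players who can be reached from $i$ in at most $h$ nominations.

\begin{definition}\label{ndd}
For $h\ge0$, let $\xi_h$ be the supremum of $\|\sigma_i-\sigma_i^\dag\|_1$ over all $n$ and $i$, all pairs of states in which $(F_j,b_j)$ is the same for every $j\in N_{(i,h)}$, and all BNE $\sigma$ and $\sigma^\dag$ of the two states. NDD holds if $\xi_h\to0$.
\end{definition}
\noindent
Thus $(\xi_h)$ is the smallest sequence that can serve in Xu's NDD condition when networks and covariates are unrestricted.\footnote{We fix the friend lists of all players in $N_{(i,h)}$, as the proof of Lemma 2 in \citet{xu} does. If only the links inside $N_{(i,h)}$ are fixed, the supremum lies between $\xi_h$ and $\xi_{h-1}$.} Define $T:[0,1]^E\to[0,1]^E$ by
\[
(Tt)_e=\tanh\Big(\max_{f\in E}|B_{ef}|\,t_f\Big),
\]
and let $\one$ be the vector of ones.

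\begin{theorem}\label{decay}
Fix any interaction matrix $\alpha$.
\begin{enumerate}
\item[(i)] For every $h\ge0$, we have $\xi_h=2\max_{e}(T^{h+1}\one)_e$. The supremum in Definition \ref{ndd} is unchanged if networks are restricted to directed paths, or to mutual trees.
\item[(ii)] We have $\xi_h\le2\kappa\rho^{h+1}$. If $\rho>0$, then also
\[
2\Big(\sum_{j=0}^{h+1}\rho^{-2j}\Big)^{-1/2}\le\xi_h\le\sqrt6\,\kappa\Big(\sum_{j=0}^{h+1}\rho^{-2j}\Big)^{-1/2}.
\]
In particular, NDD holds if and only if $\rho\le1$.
\item[(iii)] If $\rho>1$, then NDD fails on a family of mutual trees with uniformly bounded degrees and baseline payoffs.
\end{enumerate}
\end{theorem}
\noindent
At $\rho=1$, part (ii) reads $2\le\xi_h\sqrt{h+2}\le10.4$. The equilibrium is still unique, but no geometric bound is valid.

\subsection{Examples}\label{examples}
Table \ref{tab} compares the thresholds for four families, each indexed by a strength $J\ge0$. Let $\varphi=(1+\sqrt5)/2$.
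\begin{enumerate}
\item[(a)] Two groups of actions: $K$ is odd and $\alpha=Jxx'$, where $x$ is the indicator of half of the actions. The binary model is the case $K=1$.
\item[(b)] Outdoing one's friends: $K=2$, and $\alpha_{k\ell}=J$ if $k\equiv\ell+1\pmod3$ and zero otherwise.
\item[(c)] Rock--paper--scissors: the matrix in (b) minus its transpose.
\item[(d)] $K=3$ and $\alpha=4Jxy'$, with $x=(0,1,\varphi,\varphi^2)'$ and $y=(0,1,-\varphi^{-1},\varphi^{-2})'$.
\end{enumerate}
Let $\Pi$ be the orthogonal projection onto vectors with zero sum. In our model, the contraction condition of \citet{wang} is $\|(w_{ij})\|_2\|\Pi\alpha\Pi\|_2<2$. If everyone has a friend, it requires $\|\Pi\alpha\Pi\|_2<2$, which implies $\max|B_{ef}|<1$. The last inequality is what a one-step contraction argument in $L^1$ needs.

\begin{table}[ht]
\caption{Supremum of the strengths $J$ allowed by each condition}\label{tab}
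\begin{tabular}{cccccc}\hline\hline
&$\lambda<1$&$\|\Pi\alpha\Pi\|_2<2$&$\max|B_{ef}|<1$&$\rho\le1$&$\tilde\rho\le1$\\\hline
(a)&$(K+1)/K$&$8/(K+1)$&$4$&$4$&$4$\\
(b)&$3/2$&$2$&$2$&$2$&$4$\\
(c)&$3/4$&$2/\sqrt3$&$4/3$&$4/3$&$\infty$\\
(d)&$1/(3\varphi^2)$&$1/(2\sqrt5)$&$1/\kappa$&$1$&$1$\\\hline
\end{tabular}
\end{table}

In (c) with $J>4/3$, the equilibrium is unique on every mutual network, yet NDD fails on mutual trees of bounded degree.

In (d), one checks that $|d_e'x|\,|d_e'y|=1$ for every pair $e$.\footnote{All differences of entries of $x$ are units of $\Z[\varphi]$, and $y$ is the conjugate of $x$. Such sequences appear in \citet{lenstra}.} Hence $|B_{ef}|=J|d_e'x|/|d_f'x|$. Products telescope, so $\rho=J$. Since $|d_e'x|$ ranges from $\varphi^{-1}$ to $\varphi^2$, the largest product along a walk of length $r$ is $\varphi^3J^r=\kappa J^r$. The constant in Lemma \ref{walk} is therefore optimal. Letting $J\to0$ in Theorem \ref{decay}(i) shows the same for the bound $\xi_h\le2\kappa\rho^{h+1}$. In particular, the largest factor by which the threshold for all networks can exceed the one-step contraction threshold is exactly $2+\sqrt5$.

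\section{Estimation}

Let $b_{ik}=X_i'\beta_k$, with the normalizations $\beta_0=0$ and $\alpha_{0\ell}=\alpha_{k0}=0$. The parameter $\theta$ stacks $\theta_k=(\beta_k',\alpha_{k1},\dots,\alpha_{kK})'$ for $k=1,\dots,K$. We write $c$ for a generic element of the parameter space $\Theta$ and $\sigma_i^*(c)$ for the equilibrium. The index $\rho$ refers to the true value unless stated otherwise.

Let $\sigma_i^h(c)$ be player $i$'s component of the solution to \eqref{bne} on $N_{(i,h)}$, where terms for outside players are deleted and the remaining weights are kept. The AMLE $\hat\theta$ of \citet{xu} maximizes
\[
\hat Q(c)=\frac1n\sum_{i=1}^n\ln\sigma^h_{iY_i}(c)
\]
over $\Theta$.

\subsection{Asymptotic analysis}
We condition on networks and covariates, and call a nonrandom sequence of them a design. Let $Z_i=(X_i',\bar\sigma^*_{i1}(\theta),\dots,\bar\sigma^*_{iK}(\theta))'$.

\begin{assumption}\label{reg}
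(i) $\Theta$ is compact, $\theta$ is interior, and the index $\rho$ is less than one at every point of $\Theta$. (ii) The covariates and the sums $\sum_iw_{ij}$ are bounded uniformly over players and $n$. (iii) The smallest eigenvalue of $n^{-1}\sum_iZ_iZ_i'$ is bounded away from zero for large $n$.
\end{assumption}
\noindent
Part (i) replaces \eqref{lambda}, and part (iii) is a fixed-design form of Xu's rank condition. Part (ii) is weaker than a bound on the number of nominations a player receives. Denote the average information matrix by
\[
\mathcal J_n=\frac1n\sum_{i,k}\sigma^*_{ik}(\theta)\,\partial\ln\sigma^*_{ik}(\theta)\,\partial\ln\sigma^*_{ik}(\theta)'.
\]

\begin{theorem}\label{upper}
Suppose Assumption \ref{reg} holds and $h\to\infty$. Then $\hat\theta-\theta=O_p(n^{-1/2}+\rho^h)$. If moreover $\sqrt n\rho^h\to0$, then $\sqrt n\,\mathcal J_n^{1/2}(\hat\theta-\theta)\overset d\to N(0,I)$.
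\end{theorem}

The next theorem shows, for every $\alpha$, that $\rho$ cannot be replaced here by a smaller number.

\begin{theorem}\label{lower}
Fix a normalized $\alpha$ with $0<\rho<1$, a number $\nu\in(0,\rho)$, and radii $h\to\infty$ with $\sqrt n\nu^h\to\infty$. There exist $\beta$, $\Theta$ and a design with $K+1$ covariates that satisfy Assumption \ref{reg}, for which
\[
\mathbb P\big(\|\hat\theta-\theta\|\ge\nu^h\big)\to1 .
\]
In this design, each player names at most one friend and is named at most once.
\end{theorem}

\subsubsection*{Remark}
Let $h=[h_0\ln n]$, where brackets denote the integer part. Theorem \ref{upper} gives $\sqrt n$--normality if $h_0>1/(2\ln(1/\rho))$. For any smaller $h_0>0$, Theorem \ref{lower} applies with $\nu$ close to $\rho$, and $\sqrt n\|\hat\theta-\theta\|$ diverges. This lower bound concerns the AMLE and says nothing about other estimators. Its covariates are matched to network positions, so it also leaves open whether a smaller radius suffices under Xu's assumption of i.i.d.\ covariates.

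\section{Conclusion}

For the multinomial logit network game, we have characterized the interaction matrices that guarantee a unique equilibrium, with and without mutual friendship. We have also found the best NDD bound and the critical radius of the AMLE. The indices $\rho$ and $\tilde\rho$ are easy to evaluate at an estimate of $\alpha$. If $\rho$ exceeds one, uniqueness or NDD may still hold for the network at hand, but any proof must use information about that network or its covariates. Finding the exact decay rate for a given distribution of covariates remains open.

\appendix

\section{Equilibrium uniqueness and decaying dependence}

The lower bounds use Lemmas \ref{orient} and \ref{build}, which are proved in Appendix \ref{aux} independently of the theorems. Given a sequence of pairs $(e_j)$, we abbreviate $B_j=B_{e_je_{j+1}}$. We also use the identity
\begin{equation}\label{g}
g(x,y)\equiv\frac1{1+\exp(-x-2y)}-\frac1{1+\exp(-x+2y)}=\frac{\sinh2y}{\cosh x+\cosh2y}.
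\end{equation}
It shows that $g(x,y)$ lies between $0$ and $g(0,y)=\tanh y$.

\subsection{Proof of Lemma \ref{two}}
Let $p=\Lambda(u)$ and $S=\sum_kp_k\exp(\Delta_k)$. Define a linear map $G$ by $G(q)_k=q_k(\exp(\Delta_k)/S-1)$. Then $G(p)=\Lambda(u+\Delta)-\Lambda(u)$. The point $p$ belongs to the polytope
\[
\Big\{q\ge0:\ \sum_kq_k=1,\ \sum_kq_k\exp(\Delta_k)=S\Big\},
\]
so it suffices to consider $G(q)$ at a vertex $q$. There are two equality constraints, so $q$ has at most two positive coordinates. If it has one, then $G(q)=0$. If its support is $\{k,m\}$, put $e=(k,m)$ and $y=d_e'\Delta/4$. Then $G(q)=g(\ln(q_k/q_m)+2y,\,y)\,d_e$, which lies on the segment from $0$ to $\tanh(y)d_e$. \qed

\subsection{Proof of Theorem \ref{unique}}
\emph{Part (i).} Two BNE of the same state differ by at most $\xi_h$ at each player, for every $h$. Sufficiency therefore follows from Theorem \ref{decay}, whose proof does not use the present theorem.

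Let $\rho>1$, and take the sequence of period $p$ that Lemma \ref{orient} gives for $|B|$. Since $\prod_{j<p}B_j=\rho^p$, there is a positive sequence $(t_j)$ of period $p$ with
\begin{equation}\label{eig}
B_jt_{j+1}=\rho t_j .
\end{equation}
Take players $j\in\Z/p\Z$ with $F_j=\{j+1\}$. In the notation of Lemma \ref{build}, $z_j=\rho t_j$. After scaling $t$ down, $t_j<\tanh z_j$ for all $j$. That lemma, applied with $I=N$, gives two distinct BNE of one state.

\medskip
\emph{Part (ii), sufficiency.} Let $\tilde\rho\le1$ and $R_{ef}=B_{ef}B_{fe}$. Then $R_{ef}\le1$, since otherwise $\tilde B_{ef}\tilde B_{fe}=R_{ef}>1$. Let $\gamma_f\ge1$ be the largest product of $\tilde B$ along a walk that ends at $f$, where the empty walk has product one. The maximum exists, because deleting a cycle does not lower the product. By construction, $\gamma_e\tilde B_{ef}\le\gamma_f$.

Fix $e,f$, and put $x=\gamma_eB_{ef}/\gamma_f$, $y=\gamma_fB_{fe}/\gamma_e$ and $s=|x+y|/2$. Then $xy=R_{ef}$, and
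\[
s+\sqrt{s^2-R_{ef}}=\max(|x|,|y|)\le1+\sqrt{1-R_{ef}} .
\]
Hence $s\le1$, that is,
\begin{equation}\label{scale}
|\gamma_e^2B_{ef}+\gamma_f^2B_{fe}|\le2\gamma_e\gamma_f .
\end{equation}

Let $v$ be the difference of two BNE of a state with a mutual network. Put $z_{ie}=d_e'\alpha\bar v_i/4$ and $t_{ie}=\tanh z_{ie}$. By Lemma \ref{two}, $v_i=\sum_e\pi_{ie}t_{ie}d_e$ for some $\pi_{ie}\ge0$ with $\sum_e\pi_{ie}\le1$. Thus $Q_iz_{ie}=\sum_{j\in F_i}\sum_f\pi_{jf}B_{ef}t_{jf}$. As the network is mutual, we may symmetrize in $(i,e)$ and $(j,f)$. With \eqref{scale}, this gives
\begin{align*}
\sum_{i,e}Q_i\pi_{ie}\gamma_e^2t_{ie}z_{ie}
&=\sum_i\sum_{j\in F_i}\sum_{e,f}\pi_{ie}\pi_{jf}\frac{\gamma_e^2B_{ef}+\gamma_f^2B_{fe}}2\,t_{ie}t_{jf}\\
&\le\sum_i\sum_{j\in F_i}\sum_{e,f}\pi_{ie}\pi_{jf}\frac{\gamma_e^2t_{ie}^2+\gamma_f^2t_{jf}^2}2
\ \le\ \sum_{i,e}Q_i\pi_{ie}\gamma_e^2t_{ie}^2 .
\end{align*}
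But $t_{ie}z_{ie}>t_{ie}^2$ unless $t_{ie}=0$. So $\pi_{ie}t_{ie}=0$ whenever $Q_i>0$, and $v_i=0$ for these players. If $Q_i=0$, then $v_i=0$ by \eqref{bne}.

\medskip
\emph{Part (ii), necessity.} Let $\tilde\rho>1$. Take the sequence of period $p\ge3$ that Lemma \ref{orient} gives for $\tilde B$, with indices in $\Z/p\Z$. Put $R_j=B_jB_{e_{j+1}e_j}$. Since $\prod_j\tilde B_{e_je_{j+1}}>1$, there are numbers $s_j>\sqrt{(1-R_j)_+}$ with $\prod_jB_j/(1+s_j)=1$. Hence there are $t_j>0$ with
\[
B_jt_{j+1}=(1+s_j)t_j .
\]
Because $R_{j-1}>1-s_{j-1}^2$, we also have
\[
B_{e_je_{j-1}}t_{j-1}=\frac{R_{j-1}}{1+s_{j-1}}\,t_j>(1-s_{j-1})t_j .
\]
With $m_j=1/s_j$, these two relations give
\begin{equation}\label{ring}
\frac{m_jB_jt_{j+1}+m_{j-1}B_{e_je_{j-1}}t_{j-1}}{m_j+m_{j-1}}>t_j\qquad\text{for all }j.
\end{equation}
The inequalities are strict and unaffected by a common scaling of the $m_j$. They therefore hold for some positive integers $m_j$.

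Take $p$ groups of players, each a copy of $\Z/M\Z$ with $M=\max_jm_j$. Make player $x$ of group $j$ a mutual friend of players $x+1,\dots,x+m_j$ of group $j+1$. Each member of group $j$ then has $m_j$ friends in group $j+1$ and $m_{j-1}$ in group $j-1$. Label her with $(e_j,t_j)$. Her value of $z$ in Lemma \ref{build} is the left side of \eqref{ring}. After scaling $t$ down, that lemma applies with $I=N$ and gives two distinct BNE. \qed

\subsection{Proof of Lemma \ref{walk}}
Fix $e_1,\dots,e_{r-1}$. There is a bilinear form $\Phi$ on $\R^A$ such that $\Phi(d_e,d_f)=B_{ee_1}\cdots B_{e_{r-1}f}$ for all $e,f$; for $r=1$ the right side means $B_{ef}$. The bound on closed walks gives
\[
|\Phi(d_e,d_e)|\le\rho^r,\qquad|\Phi(d_e,d_f)\Phi(d_f,d_e)|\le\rho^{2r}.
\]
Let $q(k,\ell)=\Phi(\iota_k-\iota_\ell,\iota_k-\iota_\ell)$, so that $|q|\le\rho^r$. For $e=(k,m)$ and $f=(\ell,\ell')$, put $x=\Phi(d_e,d_f)$ and $y=\Phi(d_f,d_e)$. By bilinearity,
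\[
x+y=q(k,\ell')+q(m,\ell)-q(k,\ell)-q(m,\ell').
\]
Therefore $x^2=x(x+y)-xy\le4\rho^r|x|+\rho^{2r}$, which implies $|x|\le(2+\sqrt5)\rho^r$. \qed

\subsection{Proof of Theorem \ref{decay}}
\emph{Part (i), upper bound.} For $t\in[0,\infty)^E$, let $\mathcal C(t)=\conv\{\pm t_ed_e:e\in E\}$. This set contains zero and increases with $t$, and its elements have $L^1$ norm at most $2\max_et_e$. Any difference of probability vectors lies in $\mathcal C(\one)$, since $p-q=\sum_{k,m}p_kq_m(\iota_k-\iota_m)$.

Let $v$ be the difference of two profiles of probability vectors that satisfy the same equation \eqref{bne} at each $j\in N_{(i,h)}$. Take such a $j$, and suppose that $v_{j'}\in\mathcal C(t)$ for all $j'\in F_j$. The weights are nonnegative and sum to at most one, so $\bar v_j\in\mathcal C(t)$. Hence
\begin{equation}\label{step}
|d_e'\alpha\bar v_j|/4\le\max_f|B_{ef}|t_f\qquad\text{for all }e,
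\end{equation}
and $v_j\in\mathcal C(Tt)$ by Lemma \ref{two}. By induction, $v_j\in\mathcal C(T^{r+1}\one)$ for $j\in N_{(i,h-r)}$ and $0\le r\le h$. The case $r=h$ is the upper bound.

\medskip
\emph{Part (i), lower bound.} For a walk $e_0,\dots,e_{h+1}$, define
\begin{equation}\label{nest}
\tau_{h+1}=1,\qquad\tau_j=\tanh(|B_j|\tau_{j+1}),\quad j=h,\dots,0 .
\end{equation}
Since $\tanh$ is increasing, $\max_e(T^{h+1}\one)_e$ is the largest value of $\tau_0$ over all walks. Take a maximizing walk. We may assume $\tau_0>0$, and, after reversing pairs where needed, that all $B_j>0$. Fix $s\in(0,1)$ and put $t_j=s\tau_j$. By strict concavity, $t_j<\tanh(B_jt_{j+1})$ for $j\le h$.

Consider the directed path with players $0,\dots,h+1$, where $F_j=\{j+1\}$ for $j\le h$. Lemma \ref{build} applies with $I=N_{(0,h)}$ and all small $\eta$. It gives $\xi_h\ge(2-\eta)s\tau_0$. Now let $\eta\to0$ and $s\to1$.

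Next consider a mutual tree of depth $h+1$ in which every non-leaf has $q$ children. Label the players at depth $j$ with $(e_j,t_j)$, and let $I$ be the set of non-leaves. Then $z=B_0t_1$ at the root, and at depths $1\le j\le h$,
\begin{equation}\label{tree}
z=\frac{qB_jt_{j+1}+B_{e_je_{j-1}}t_{j-1}}{q+1}.
\end{equation}
For large $q$ the strict inequalities $t_j<\tanh z$ persist, and the same conclusion follows.

\medskip
\emph{Part (ii).} For a walk, let $P_j=|B_0\cdots B_{j-1}|$ and $P_0=1$. By Lemma \ref{walk}, $P_j\le\kappa\rho^j$. Since $\tanh x\le x$ for $x\ge0$, we get $\tau_0\le P_{h+1}\le\kappa\rho^{h+1}$, which is the first claim.

For $x>0$ we have
\[
x^{-2}+\tfrac23\le\coth^2x=1+\sinh^{-2}x\le x^{-2}+1 .
\]
The right inequality is $\sinh x\ge x$. The left one follows from the partial fraction expansion
\[
\frac1{\sinh^2x}=\frac1{x^2}+2\sum_{l\ge1}\frac{x^2-\pi^2l^2}{(x^2+\pi^2l^2)^2}\ge\frac1{x^2}-2\sum_{l\ge1}\frac1{\pi^2l^2}=\frac1{x^2}-\frac13 .
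\]
Applying these inequalities at each step of \eqref{nest}, we find that every walk with $\tau_0>0$ satisfies
\[
\frac23\sum_{j=0}^{h+1}P_j^{-2}\le\tau_0^{-2}\le\sum_{j=0}^{h+1}P_j^{-2}.
\]
The upper bound on $\xi_h$ follows from $P_j\le\kappa\rho^j$. For the lower bound, take the periodic sequence that Lemma \ref{orient} gives for $|B|$. The partial products of $B_j/\rho$ are periodic. Start the walk at an index where they are smallest. Then $P_j\ge\rho^j$ for all $j$, as required.

\medskip
\emph{Part (iii).} Take the periodic labels $(e_j,t_j)$ in \eqref{eig}, and place them on the trees above. By periodicity, one value of $q$ makes \eqref{tree} at least $(1+\rho)t_j/2$ for all $j$. The ratios of adjacent $t_j$ are bounded. After scaling $t$ down once, case (b) following Lemma \ref{build} applies with an $\eta$ that does not depend on $h$. For every $h$, we obtain two states that agree within distance $h$ of the root, and BNE that differ by at least $t_0$ at the root. Degrees and baseline payoffs are bounded uniformly in $h$. \qed

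\section{Asymptotic properties of the AMLE}

Below, $C$ denotes positive constants that do not depend on $n$, $h$ or the player.

\subsection{Proof of Theorem \ref{upper}}
Choose a bounded open set $U\supset\Theta$ on which the index is at most some $\bar\rho<1$. The argument around \eqref{step} allows weights that sum to less than one, so each truncated game has a unique solution. Since $\alpha\iota_0=0$, deleting an outside player is the same as fixing her choice probabilities at $\iota_0$. The upper bound in Theorem \ref{decay} therefore gives
\begin{equation}\label{approx}
\|\sigma_i^h(\theta)-\sigma_i^*(\theta)\|_1\le2\kappa\rho^{h+1},\qquad\sup_{c\in U}\|\sigma_i^h(c)-\sigma_i^*(c)\|_1\le2\kappa\bar\rho^{\,h+1}.
\end{equation}
Payoffs are bounded, so all choice probabilities are bounded away from zero.

First, we bound derivatives. In the full game or a truncated game, let $\mathcal M$ be the Jacobian of the right side of \eqref{bne} with respect to $\sigma$. It acts on profiles of zero-sum vectors, which we give the norm $\max_j\|v_j\|_1$. Replacing $\Delta$ by $s\Delta$ in Lemma \ref{two} and letting $s\to0$ shows that the derivative of $\Lambda$ in direction $\Delta$ lies in $\mathcal C\big((|d_e'\Delta|/4)_e\big)$. Every zero-sum vector of $L^1$ norm at most two lies in $\mathcal C(\one)$. Iterating \eqref{step} and using Lemma \ref{walk}, we get $\|\mathcal M^r\|\le\kappa\bar\rho^{\,r}$. Hence $\|(I-\mathcal M)^{-1}\|\le\kappa/(1-\bar\rho)$.

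In the same norm, the derivatives of the right side of \eqref{bne} in $(\sigma,c)$ are uniformly bounded up to order three. By implicit differentiation, so are those of $\sigma_i^*$ and $\sigma_i^h$ on $U$. Together with \eqref{approx} and Taylor's formula, this implies that the first two derivatives of $\sigma_i^h-\sigma_i^*$ tend to zero, uniformly in $i$ and on $\Theta$.

Next, we turn to identification. Let $c\in\Theta$ have interaction matrix $a$, and put $v_i=\sigma_i^*(c)-\sigma_i^*(\theta)$. By \eqref{bne},
\[
Z_i'(c_k-\theta_k)=\ln\frac{\sigma^*_{ik}(c)}{\sigma^*_{i0}(c)}-\ln\frac{\sigma^*_{ik}(\theta)}{\sigma^*_{i0}(\theta)}-(a\bar v_i)_k .
\]
By Jensen's inequality and Assumption \ref{reg}(ii), $\sum_i\|\bar v_i\|_1^2\le C\sum_i\|v_i\|_1^2$. Assumption \ref{reg}(iii) then gives $\|c-\theta\|^2\le Cn^{-1}\sum_i\|v_i\|_1^2$. Let $L_n(c)=n^{-1}\sum_{i,k}\sigma^*_{ik}(\theta)\ln\sigma^*_{ik}(c)$. By Pinsker's inequality,
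\[
L_n(\theta)-L_n(c)\ge\|c-\theta\|^2/C .
\]
In particular, the eigenvalues of $\mathcal J_n=-\partial^2L_n(\theta)$ are bounded away from zero.

The actions are independent given the design. The summands of $\hat Q$ and $\partial^2\hat Q$ are bounded and equicontinuous. Chebyshev's inequality on finite grids, combined with the approximations above, shows that $\hat Q-L_n$ and $\partial^2\hat Q-\partial^2L_n$ tend to zero in probability, uniformly on $\Theta$. Hence $\hat\theta\overset p\to\theta$.

Finally, since $\sum_k\sigma_{ik}^h\,\partial\ln\sigma_{ik}^h=0$, the score at $\theta$ is
\[
\partial\hat Q(\theta)=\frac1n\sum_{i,k}\big[1(Y_i=k)-\sigma^*_{ik}\big]\partial\ln\sigma^h_{ik}+\frac1n\sum_{i,k}\big(\sigma^*_{ik}-\sigma^h_{ik}\big)\partial\ln\sigma^h_{ik}.
\]
The second term is $O(\rho^h)$ by \eqref{approx}. The first is an average of independent, bounded, centered vectors, with variance $(\mathcal J_n+o(1))/n$. Expanding the first-order condition gives $\hat\theta-\theta=(\mathcal J_n+o_p(1))^{-1}\partial\hat Q(\theta)$. The rate follows, and Lyapunov's central limit theorem gives the limiting distribution. \qed

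\subsection{Proof of Theorem \ref{lower}}
Fix $\nu_1\in(\nu,\rho)$, and take the periodic sequence that Lemma \ref{orient} gives for $|B|$. On the directed path $0,\dots,h+1$, set $t_{h+1}=\tau$ and $t_j=(\nu_1/\rho)B_jt_{j+1}$. Products of consecutive factors $B_j/\rho$ are bounded above and away from zero. Thus $t_j\le C\tau$ for all $j$, $t_0\ge\tau\nu_1^h/C$, and the ratios $t_{j+1}/t_j$ are bounded. Also $z_j=(\rho/\nu_1)t_j$ for $j\le h$.

For a small fixed $\tau$, case (b) following Lemma \ref{build} applies with $I=\{0,\dots,h\}$. It gives two states, with baseline payoffs bounded uniformly in $h$, whose equilibria differ by at least $t_0$ at player $0$. They have the same $\sigma_0^h$. Hence one of them, which we now fix, satisfies
\begin{equation}\label{gap}
\|\sigma_0^*-\sigma_0^h\|_1\ge\nu_1^h/C .
\end{equation}

Let $X_i=(b_{i1},\dots,b_{iK},D_i)'$, where $D_i$ is a dummy variable. Let $\beta_k$ be the $k$th unit vector of $\R^{K+1}$, and let $\Theta$ be a small closed ball around $\theta$. Note that $h=O(\ln n)$. The design contains $[n/(2h+4)]$ copies of the path, with $D_i=1$ for player $0$ of each copy and $D_i=0$ for the others. The remaining players are divided, in proportions bounded away from zero, among the following $2K+1$ kinds of component:
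\begin{itemize}
\item for each $k\le K+1$, an isolated player whose covariate vector is the $k$th unit vector;
\item for each $k\le K$, a player with $X_i=0$ who names one friend, where the friend names nobody and has the $k$th unit vector as her covariates.
\end{itemize}
The isolated players supply the first $K+1$ coordinate directions of $Z_i$. In the $k$th kind of two-player component, the friend's probabilities of actions $1,\dots,K$ are proportional to the vector with entry $\exp(1)$ at $k$ and ones elsewhere. These $K$ vectors are linearly independent. Hence Assumption \ref{reg} holds, and by Theorem \ref{upper}, $\hat\theta$ is interior with probability approaching one.

Nobody names a player with $D_i=1$. The coefficients of the dummy therefore affect only these players, and only through their own baseline payoffs. Their first-order conditions are $\sum_iD_i[\iota_{Y_i}-\sigma_i^h(\hat\theta)]=0$. It follows that
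\[
\frac1n\sum_iD_i\big[\sigma_i^h(\hat\theta)-\sigma_i^h(\theta)\big]=\frac1n\sum_iD_i\big[\sigma_i^*(\theta)-\sigma_i^h(\theta)\big]+O_p(n^{-1/2}).
\]
The left side has norm at most $C\|\hat\theta-\theta\|$. In the sum on the right, isolated players contribute zero, and every path contributes the same vector. By \eqref{gap},
\[
C\|\hat\theta-\theta\|\ge\frac{\nu_1^h}{Ch}-O_p(n^{-1/2}).
\]
Since $\nu_1^h/(h\nu^h)\to\infty$ and $\sqrt n\nu^h\to\infty$, the claim follows. \qed

\section{Auxiliary lemmas}\label{aux}

\begin{lemma}\label{orient}
Let $D$ be $|B|$ or $\tilde B$, with $\mu(D)>0$. There is a sequence $(e_j)_{j\in\Z}$ with a period $p\ge3$ such that all $B_j>0$ and $\prod_{j=0}^{p-1}D_{e_je_{j+1}}=\mu(D)^p$.
\end{lemma}

\begin{proof}
Reversing either $e$ or $f$ changes the sign of $B_{ef}$ and leaves $D_{ef}$ unchanged. Go repeatedly around a maximizing cycle, reversing the next pair whenever this is needed to make the entry of $B$ positive. After one lap the first pair is either restored or reversed, so after two laps it is restored. Let $p$ be the length of four laps.
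\end{proof}

\begin{lemma}\label{build}
Fix $\eta\in(0,1)$, a network and a set of players $I$. Label every player $i$ with a pair $e_i\in E$ and a number $t_i\in(0,1-\eta]$, and put $z_i=\sum_jw_{ij}B_{e_ie_j}t_j$. Suppose that for all $i\in I$,
\begin{equation}\label{hyp}
t_i\le\tanh(z_i-\eta t_i)\qquad\text{and}\qquad\eta t_j\le t_i\ \text{ for all }j\in F_i .
\end{equation}
Then there are baseline payoffs $b^+$ and $b^-$ that coincide on $I$, and corresponding BNE $\sigma^+$ and $\sigma^-$, such that $\|\sigma_i^+-\sigma_i^-\|_1\ge(2-\eta)t_i$ for all $i$. The payoffs satisfy $b^\pm_{i0}=0$ and are bounded by a constant that depends only on $(\alpha,\eta)$.
\end{lemma}

We apply the lemma in two cases.
\begin{enumerate}
\item[(a)] If the labeled network is fixed, all $t_i\in(0,1)$, and $t_i<\tanh z_i$ on $I$, then the hypotheses hold for all small $\eta$.
\item[(b)] Suppose that $z_i\ge\omega t_i$ and $t_j\le Rt_i$ for $i\in I$ and $j\in F_i$, where $\omega>1$. Choose $\bar t\in(0,1/2]$ so that $t\le\tanh((1+\omega)t/2)$ on $[0,\bar t\,]$. If all $t_i\le\bar t$, then the hypotheses hold with $\eta=\min\{1/2,\,1/R,\,(\omega-1)/2\}$, whatever the size of the network.
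\end{enumerate}

\begin{proof}
We first construct the difference of the two equilibria, and then choose payoffs that support it. In this proof, $C$ denotes constants that depend only on $(\alpha,\eta)$. Write $e_i=(k_i,m_i)$, $a=1+\max|\alpha_{k\ell}|$ and $\delta=\eta^2/a$. Let $V$ be the compact convex set of profiles $v$ such that
\[
\|v_i-t_id_{e_i}\|_1\le\delta t_i\ \text{ for }i\in I,\qquad v_i=t_id_{e_i}\ \text{ for }i\notin I .
\]
For $v\in V$ and $i\in I$, put $\Delta_i=\alpha\bar v_i$ and $y_i=d_{e_i}'\Delta_i/4$. By the second part of \eqref{hyp},
\[
\|\Delta_i\|_\infty\le3at_i/\eta,\qquad|y_i-z_i|\le a\delta t_i/(2\eta)\le\eta t_i .
\]
By the first part, $\tanh y_i\ge t_i$. So by \eqref{g} there is a unique $x_i\ge0$ with $g(x_i,y_i)=t_i$, namely the solution of
\[
\cosh x_i=\sinh(2y_i)/t_i-\cosh2y_i .
\]
It is continuous in $v$. Since $0<y_i\le Ct_i$, we have $x_i\le C$.

Let $u_i$ have entry $x_i$ at $k_i$, entry $0$ at $m_i$, and entry $-L$ at every other action. The Jacobian of $\Lambda$ at $u$ is $H(\Lambda(u))$, where $H(p)=\diag(p)-pp'$. Define
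\[
\Psi_i(v)=\Lambda(u_i+\Delta_i/2)-\Lambda(u_i-\Delta_i/2)=\int_{-1/2}^{1/2}H\big(\Lambda(u_i+s\Delta_i)\big)\Delta_i\,ds .
\]
As $L\to\infty$, this converges to $g(x_i,y_i)d_{e_i}=t_id_{e_i}$. Each probability vector in the integral is within $C\exp(-L)$ of its limit, and $H$ is Lipschitz on the simplex. Since $\|\Delta_i\|_\infty\le Ct_i$, we obtain
\[
\|\Psi_i(v)-t_id_{e_i}\|_1\le C\exp(-L)\,t_i .
\]
Fix $L=L(\alpha,\eta)$ so that the right side is at most $\delta t_i$, and put $\Psi_i(v)=t_id_{e_i}$ for $i\notin I$. Then $\Psi$ maps $V$ continuously into itself. By Brouwer's theorem it has a fixed point $v$.

At this fixed point, let $\sigma_i^\pm=\Lambda(u_i\pm\Delta_i/2)$ for $i\in I$. For $i\notin I$, let
\[
\sigma_i^+=(1-t_i)\Lambda(0)+t_i\iota_{k_i},\qquad\sigma_i^-=(1-t_i)\Lambda(0)+t_i\iota_{m_i}.
\]
Then $\sigma_i^+-\sigma_i^-=v_i$ for every $i$, and $\|v_i\|_1\ge(2-\eta)t_i$. Define $b_i^\pm$ to be $\ln\sigma_i^\pm-\alpha\bar\sigma_i^\pm$, shifted by a constant vector so that $b^\pm_{i0}=0$. Then $\sigma^\pm$ solves \eqref{bne} for $b^\pm$. All the probabilities are at least $1/C$, so the payoffs are bounded as claimed. Finally, for $i\in I$, the difference $b_i^+-b_i^-$ equals $\Delta_i-\alpha\bar v_i=0$ up to a constant vector. Its coordinate $0$ vanishes, so $b_i^+=b_i^-$.
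\end{proof}

\end{document}
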